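# Information Theoretic Metrics for Clusterings Comparison: Exact Correction for Chance without Losing the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized information distance (NID) and the normalized variation of information (NVI) are metrics on clusterings, but their mean under chance depends on the cluster sizes. The standard adjusted information distances have a constant mean, but are not metrics. We show that this trade-off can be removed. Every normalized metric that treats the data items symmetrically can be adjusted to a bounded metric with an exactly constant baseline, by a perturbation controlled linearly by its bias. For the NID on $N$ items with fixed cluster proportions, the perturbation has order $1/N$, which is optimal. No correction of the usual affine form achieves this rate while remaining a metric. For the NVI we give a second, explicit adjustment, whose perturbation is within a factor $5/2$ of the smallest possible for every choice of cluster sizes.

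**Keywords:** clustering comparison, adjustment for chance, triangle inequality, normalized information distance, variation of information

## 1. Introduction

A distance between clusterings often serves two purposes. As a score for validation or model selection, it should not reward a clustering merely for its cluster sizes. As a geometry for searching and aggregating clusterings, it should obey the triangle inequality.

Vinh, Epps and Bailey (2010) studied both requirements for information theoretic measures. They proved that the NID and the NVI are normalized metrics. They also derived four adjusted-for-chance distances, showed that none is a metric, and concluded that a user must choose between the two properties. They left the adjustment of the NVI open. In the later survey by Gösgens et al. (2021a), none of the tabulated indices has both properties. The closest is the correlation distance, a metric whose baseline is only approximately constant.

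Having both properties is of little value in itself, since a rescaled discrete metric has them. The task is to obtain both while preserving what the original measure says about the clusterings. Our contributions are as follows.

1. We give an adjustment that turns any normalized, permutation invariant metric into a bounded metric with an exactly constant baseline (Theorem 1).

2. We apply it to the NID (Theorem 3). The resulting metric converges to the NID at the optimal rate, so the metric theorem of Vinh et al. (2010) extends to an exactly chance-corrected measure at every sample size. The analysis uses two further bounds on the expected mutual information (Theorem 2). We also prove that affine corrections cannot give this result (Theorem 4).

3. We give an explicit adjusted NVI that is a metric and has an exactly constant baseline (Theorem 5).

The proofs of the theorems are collected in the Appendix.

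## 2. A Brief Review of Normalized and Adjusted Distances

Fix a set of $N\ge3$ items. Let $U$ and $V$ be clusterings (partitions) of this set, with cluster sizes $a_1,\dots,a_R$ and $b_1,\dots,b_C$ and contingency table $[n_{ij}]$. The entropies $H$ and the mutual information $I$ are those of the cluster labels of a uniformly chosen item. Logarithms are natural.

The variation of information $\mathrm{VI}(U,V)=H(U,V)-I(U,V)$ is a metric (Meilă, 2007). The NID and the NVI are

$$d_{max}(U,V)=1-\frac{I(U,V)}{\max\{H(U),H(V)\}},\qquad d_{joint}(U,V)=1-\frac{I(U,V)}{H(U,V)},$$

with value $0$ when $U=V$. Both are metrics with values in $[0,1]$ (Vinh et al., 2010, Theorems 3 and 4; see also Rajski, 1961, and Kraskov et al., 2005).

*The permutation model.* The *profile* of a clustering is the multiset of its cluster sizes. Throughout, $\pi$ is a uniformly random permutation of the items, so $\pi V$ is uniform on the $M(V)$ clusterings that share the profile of $V$. We call $V$ *trivial* if $M(V)=1$, that is, if it has one cluster or $N$ clusters. A pair $(U,V)$ is *degenerate* if $U=V$ and this clustering is trivial.

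We use two properties of a measure $f$.

- *Invariance:* applying the same permutation to $U$ and $V$ does not change $f(U,V)$.
- *Exact baseline:* $\mathbf E\{f(U,\pi V)\}=1$ for every non-degenerate pair.

Degenerate pairs must be excluded because every metric has mean zero on them. By conditioning on the profile, an exact baseline also gives mean $1$ between a non-trivial $U$ and any random clustering whose distribution is permutation invariant.

For an invariant metric $d$ with values in $[0,1]$, define its *bias* and, on non-degenerate pairs, its adjustment in the sense of Hubert and Arabie (1985):

$$\beta(U,V)=1-\mathbf E\{d(U,\pi V)\},\qquad Ad(U,V)=\frac{d(U,V)}{\mathbf E\{d(U,\pi V)\}}.$$

For the NID this gives $Ad_{max}=1-\mathrm{AMI}_{max}$, the complement of the adjusted mutual information. It has an exact baseline but is not a metric (Vinh et al., 2010, Theorem 6).

Finally, write $J(U,V)=\mathbf E\{I(U,\pi V)\}$. Theorem 7 of Vinh et al. (2010), followed by $\log(1+x)\le x$, gives

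$$J(U,V)\le\sum_{i,j}\frac{a_ib_j}{N^2}\log\left[\frac{N}{a_ib_j}\left(1+\frac{(a_i-1)(b_j-1)}{N-1}\right)\right]\le\frac{(R-1)(C-1)}{N-1}.\tag{1}$$

| Measure | Metric | Exact baseline | Large sample limit |
|---|---|---|---|
| NID, $d_{max}$ | ✓ | ✗ | NID |
| NVI, $d_{joint}$ | ✓ | ✗ | NVI |
| $Ad_{max}$ | ✗ | ✓ | NID |
| $\hat d_{max}$ (Theorem 3) | ✓ | ✓ | NID |
| $\tilde d_{joint}$ (Theorem 5) | ✓ | ✓ | NVI |

Table 1: Existing and proposed distance measures.

## 3. Adjustment for Chance of a Normalized Metric

Let $d$ be an invariant metric with values in $[0,1]$. Let $\tau(U)$ be any function of the profile of $U$ such that

$$\beta(U,V)\le\tau(U)+\tau(V)\qquad\text{for all }U,V.\tag{2}$$

The adjustment has two stages. We first enlarge $d$ to a metric $G$ whose mean under chance is at least $1$. We then flatten the upper part of $G$ until the mean is exactly $1$. The level of flattening depends on the profiles, and the main difficulty is to make it vary slowly enough for the triangle inequality to survive.

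For the first stage, put

$$t(U)=\min\Big\{\tfrac32,\ 8\min_W\,[\tau(W)+d(U,W)]\Big\},\qquad q(U,V)=\min\big\{x:\ \mathbf P\{d(U,\pi V)\le x\}>\tfrac13\big\},$$

where $W$ ranges over all clusterings. With the convention $0/0=0$, let

$$G(U,V)=d(U,V)+|t(U)-t(V)|+2\min\{t(U),t(V)\}\,\frac{d(U,V)}{d(U,V)+q(U,V)}.$$

For the second stage, let $c(U,V)$ be the least solution $c$ of

$$\mathbf E\Big\{\min\big\{G(U,\pi V),\ c+\tfrac14d(U,\pi V)\big\}\Big\}=1.\tag{3}$$

The adjusted measure is $0$ on degenerate pairs, and otherwise

$$\hat d(U,V)=\min\big\{G(U,V),\ c(U,V)+\tfrac14d(U,V)\big\}.\tag{4}$$

**Theorem 1** *The measure $\hat d$ is well defined and is an invariant metric with values in $[0,7/4]$. On non-degenerate pairs:*

*(a) $\hat d$ has an exact baseline;*

*(b) for fixed profiles, $\hat d$ is a strictly increasing function of $d$;*

*(c) $0\le\hat d(U,V)-d(U,V)\le8\,[\tau(U)+\tau(V)]$;*

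*(d) $\min\{1,Ad(U,V)\}\le\hat d(U,V)\le30\,Ad(U,V)$.*

Part (c) is optimal among bounds of this form, up to the factor $8$. If a measure with an exact baseline stays within $\tau(U)+\tau(V)$ of $d$, then taking expectations gives (2) on all non-degenerate pairs.

Part (d) remains informative when the bias is large. It shows that clusterings which are close in the usual adjusted sense are also close under $\hat d$, uniformly in $N$.

Values above $1$ cannot be avoided by a non-constant quantity of mean $1$. If the range $[0,1]$ is required, one can use $\frac47\hat d$, whose baseline is the constant $4/7$.

## 4. Adjusted Information Theoretic Metrics

### 4.1 The Normalized Information Distance

To choose $\tau$ for the NID, and to assess the outcome, we supplement (1) with a lower bound and with an upper bound that involves only the entropies.

**Theorem 2** *Let $R,C\ge2$ and $\mu=\min_{i,j}a_ib_j/N$. Then*

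$$\Big(1-\frac1{3\mu}\Big)\frac{(R-1)(C-1)}{2(N-1)}\ \le\ J(U,V)\ \le\ \frac{H(U)H(V)}{\log N}.$$

Let $\hat d_{max}$ be the measure (4) built from $d=d_{max}$, with $\tau(U)=1$ if $U$ has one cluster, and otherwise

$$\tau(U)=\min\left\{\frac{(R-1)^2}{2(N-1)H(U)},\ \frac{H(U)}{\log N}\right\}.\tag{5}$$

Our main result is the following.

**Theorem 3** *For every $N\ge3$, the measure $\hat d_{max}$ is a metric with values in $[0,7/4]$ and an exact baseline. For fixed profiles it is strictly decreasing in $I(U,V)$. On non-degenerate pairs it lies between $\min\{1,Ad_{max}\}$ and $30\,Ad_{max}$. For $R,C\ge2$,*

$$0\le\hat d_{max}(U,V)-d_{max}(U,V)\le\frac4{N-1}\left[\frac{(R-1)^2}{H(U)}+\frac{(C-1)^2}{H(V)}\right].\tag{6}$$

*Conversely, let $K$ divide $N$, with $2\le K\le\sqrt N$. Every measure with an exact baseline exceeds $d_{max}$ by at least $1/24$ of the right side of (6) on some pair of clusterings with $K$ equal clusters each.*

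The minimum in (5) is at most its second term, and at most the geometric mean of its two terms. Theorem 1(c) therefore also gives a large sample result that needs no assumption on the cluster proportions.

**Corollary 1** *For $R,C\ge2$,*

$$0\le\hat d_{max}(U,V)-d_{max}(U,V)\le8\min\left\{\frac{R+C-2}{\sqrt{2(N-1)\log N}},\ \frac{H(U)+H(V)}{\log N}\right\}.$$

*Thus the difference tends uniformly to zero if $R,C=o(\sqrt{N\log N})$, and also if both entropies are $o(\log N)$.*

### 4.2 Why the Adjustment Is Not Affine

For fixed profiles, the Hubert–Arabie adjustment is affine in the mutual information. One might hope to match Theorem 3 simply by choosing a better denominator in the adjusted mutual information. This is impossible.

**Theorem 4** *For each $N$, let $f_N$ be a metric on the clusterings of $N$ items. Suppose that, whenever $U$ and $V$ have different profiles,*

$$f_N(U,V)=1-w\cdot\big(I(U,V)-J(U,V)\big),$$

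*where the real number $w$ depends only on the two profiles. Then there is an integer $K$ for which $N\max|f_N(U,V)-d_{max}(U,V)|$ is unbounded in $N$. Here the maximum is over clusterings $U,V$ that each have at most $K$ clusters and entropy at least $\log2$.*

By (6), the same quantity for $\hat d_{max}$ is bounded for every $K$.

### 4.3 The Normalized Variation of Information

Theorem 1 applies to the NVI, but here a simpler construction gives a sharper perturbation bound. We compare the observed distance with a single random distance, and average afterwards.

Let $D$ be any invariant metric. Put $\tilde D(U,U)=0$, and for $U\ne V$ put

$$\tilde D(U,V)=\mathbf E\left\{\frac{2D(U,V)}{D(U,V)+D(U,\pi V)}\right\}+\eta(U,V).\tag{7}$$

Here $\eta=0$ if the profiles differ, and $\eta=1/(M(M-1))$ with $M=M(V)$ if they agree. This term compensates for the event that a random clustering coincides with $U$. For $D=\mathrm{VI}$ and $U\neq V$, formula (7) reads

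$$\tilde d_{joint}(U,V)=\mathbf E\left\{\frac{H(U,V)-I(U,V)}{H(U,V)-I(U,\pi V)}\right\}+\eta(U,V).$$

**Theorem 5** *For every invariant metric $D$, the measure $\tilde D$ is a metric with values in $[0,2]$ and an exact baseline. For fixed profiles it is strictly increasing in $D$. Moreover, if $\beta_{joint}$ is the bias of the NVI, then for $U\neq V$*

$$0\le\tilde d_{joint}(U,V)-d_{joint}(U,V)\le\tfrac52\,\beta_{joint}(U,V)\le\frac{5(R-1)(C-1)}{2(N-1)\max\{H(U),H(V)\}}.$$

Any measure with an exact baseline exceeds the NVI by $\beta_{joint}$ on average. The middle bound is therefore optimal up to the factor $5/2$, for every pair of profiles at once.

### 4.4 An Example

The five-item counterexample of Vinh et al. (2010) consists of

$$U=\{1\,|\,234\,|\,5\},\qquad V=\{125\,|\,3\,|\,4\},\qquad X=\{15\,|\,234\}.$$

Put $r=\frac35\log3$ and $s=\frac25\log2$. Then $\mathrm{VI}(U,V)=2r$, $\mathrm{VI}(U,X)=s$ and $\mathrm{VI}(X,V)=2r-s$. Under the permutation model, the first distance takes the values $0,\ 2r-2s,\ 2r$ with probabilities $0.1,\ 0.6,\ 0.3$. The other two take the values $s,\ 2r-s$ with probabilities $0.1,\ 0.9$. Table 2 shows the resulting distances.

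| Measure | $(U,V)$ | $(U,X)$ | $(X,V)$ | Triangle inequality |
|---|---|---|---|---|
| $Ad_{max}$ | 1.54 | 0.45 | 1.06 | fails |
| $\tilde d_{joint}$ | 1.27 | 0.48 | 1.06 | holds |

Table 2: Adjusted distances on five items, rounded to two decimals.

In general, $\tilde d_{joint}$ can be evaluated by enumerating the at most $(N+1)^{(R-1)(C-1)}$ contingency tables with the given marginals. The expectation in (7) can also be estimated by sampling, with standard error at most $1/\sqrt m$ from $m$ permutations.

For $\hat d_{max}$, the minimization over $W$ can be avoided by taking $t=\min\{3/2,8\tau\}$. All our claims then persist, except possibly the upper bound $30\,Ad$, and the same enumeration suffices.

## 5. Related Work

The closest work is that of Vinh et al. (2010) and Gösgens et al. (2021a), discussed in the Introduction. Romano et al. (2016) extended adjustment for chance to generalized entropies, Gates and Ahn (2017) studied other null models, and Lippitt et al. (2026) gave conditions under which a general adjustment has the intended mean. These adjustments are affine. Theorem 4 identifies a limitation of that form for the mutual information under the permutation model.

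Gösgens et al. (2021b) proved that no binary classification measure is at once a distance, monotone, and of constant baseline. Their monotonicity compares tables with different marginals, whereas Theorem 1(b) compares tables with the same marginals. We do not claim monotonicity across different marginals. The NID itself fails the clustering version of that property (Gösgens et al., 2021a).

Our proofs borrow three elementary tools. The first is the ratio inequality in Lemma 1 below. It is the content of Lemma 5 of Kjos-Hanssen (2022), who credits the argument to S. Sra. The second is the adjunction of a point to a bounded metric space, as in Lemma 11 of the same paper. The third is the exchangeability argument familiar from permutation tests, which gives the baseline in Theorem 5.

## 6. Conclusion

Both the NID and the NVI can be corrected exactly for chance while remaining bounded metrics, and the change required has the same order in $N$ as the bias being removed. The price is computational: the new measures depend on the null distribution of the mutual information, and not only on its mean.

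Two questions remain open. One is whether comparable measures can be evaluated as cheaply as the adjusted mutual information. The other is whether the perturbation of the NID can be made proportional to its bias for every pair of profiles, as it is for the NVI. We have not optimized the constants.

## Appendix A. Proofs

Let $d$ be an invariant metric. Since $d(U,\pi V)=d(V,\pi^{-1}U)$, the distribution of $d(U,\pi V)$ is symmetric in $U$ and $V$. It depends only on the two profiles. The triangle inequality and invariance give, for every $\pi$,

$$|d(X,\pi Y)-d(X,\pi Z)|\le d(Y,Z),\qquad|d(X,\pi Y)-d(Z,\pi Y)|\le d(X,Z).\tag{8}$$

Every clustering is fixed by some transposition: swap two items of one cluster, or any two items if all clusters are singletons. The only subgroup of index two in the symmetric group is the alternating group. Hence *no subgroup of index two contains the stabilizer of a clustering*. In particular, $M(V)\ge3$ for non-trivial $V$.

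**Lemma 1** *Let $p,r,z>0$ and $a,a',a''\ge0$ satisfy $z\le p+r$, $a'\le a+r$ and $a''\le a+p$. Then*

$$\frac z{z+a}\le\frac p{p+a'}+\frac r{r+a''}.$$

**Proof** The number $(p+r)/(p+r+a)$ is at least the left side and at most the right side. ∎

**Lemma 2** *For every $\pi$ we have $d(U,\pi V)\le7q(U,V)$. In particular, $q>0$ on non-degenerate pairs.*

**Proof** Write $q=q(U,V)$. Form a graph on the clusterings with the profile of $V$, joining two of them if their distance is at most $2q$.

Each vertex is within distance $q$ of more than one third of the clusterings with the profile of $U$. Among any three vertices, two are therefore within distance $q$ of a common clustering, and so are adjacent. Thus the graph has at most two components.

Permutations act transitively on the vertices and preserve the edges. If there were two components, the stabilizer of the component of $V$ would have index two and would contain the stabilizer of $V$. So the graph is connected.

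Its diameter is at most three, since the first, third and fifth vertices of a longer shortest path would be pairwise non-adjacent. Some vertex is within distance $q$ of $U$, so every vertex is within $q+3\cdot2q=7q$. ∎

**Proof (Theorem 1)**

*Step 1: the function $t$.* Taking $U=V$ in (2) shows that $\tau\ge0$. Let $\tau^*(U)=\min_W[\tau(W)+d(U,W)]$. This function depends only on the profile, and satisfies $0\le\tau^*\le\tau$ and $|\tau^*(U)-\tau^*(V)|\le d(U,V)$. By (8) and (2), for all $W,W'$,

$$\beta(U,V)\le\beta(W,W')+d(U,W)+d(V,W')\le[\tau(W)+d(U,W)]+[\tau(W')+d(V,W')].$$

Hence $\beta(U,V)\le\tau^*(U)+\tau^*(V)$. Since $t=\min\{3/2,8\tau^*\}$, we obtain

$$0\le t\le\min\{\tfrac32,8\tau\},\qquad\max\{t(U),t(V)\}\ge\min\{\tfrac32,4\beta(U,V)\}.\tag{9}$$

We also have $|t(U)-t(V)|\le8d(U,V)$. This last inequality will be used only for the upper bound in (d).

*Step 2: $G$ is a metric.* By (8),

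$$q(X,Z)\le q(X,Y)+d(Z,Y),\qquad q(Z,Y)\le q(X,Y)+d(X,Z).$$

Lemma 1 then shows that $\delta=d/(d+q)$ is a metric. Its values lie in $[0,1]$.

For $\theta\ge0$, define $\Gamma_\theta(U,V)$ to be $2\delta(U,V)$ if both $t(U)$ and $t(V)$ exceed $\theta$, to be $1$ if exactly one does, and to be $0$ otherwise. This collapses all clusterings with $t\le\theta$ to a single point, placed at distance $1$ from all the others. Since $2\delta\le2$, the triangle inequality holds for $\Gamma_\theta$. Therefore $G=d+\int_0^\infty\Gamma_\theta\,\mathrm d\theta$ is an invariant metric, and

$$d(U,V)\le G(U,V)\le d(U,V)+t(U)+t(V).\tag{10}$$

*Step 3: the level $c$.* Fix a non-degenerate pair. Write $\xi=d(U,\pi V)$ and $T=\max\{t(U),t(V)\}$, and omit the arguments of $q$ and $\beta$. The definition of $q$ gives

$$\mathbf P\{\xi\ge q\}\ge\tfrac23,\qquad\mathbf P\{\xi\le q\}>\tfrac13.$$

We have $G(U,\pi V)=\xi+\gamma(\xi)$, where

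$$\gamma(x)=|t(U)-t(V)|+2\min\{t(U),t(V)\}\frac x{x+q}.$$

As $q>0$, the function $\gamma$ is non-negative, non-decreasing and concave on $[0,1]$, and $\gamma(q)=T$. The left side of (3) equals

$$\Phi(c)=\tfrac14\mathbf E\{\xi\}+\mathbf E\big\{\min\{\tfrac34\xi+\gamma(\xi),\,c\}\big\}.$$

This function is continuous and non-decreasing, and tends to $-\infty$ as $c\to-\infty$. At $c_0=\frac34q+T$ it satisfies

$$\Phi(c_0)\ge\tfrac14(1-\beta)+\tfrac34\mathbf E\{\min\{\xi,q\}\}+\tfrac23T.\tag{11}$$

The variable $1-\min\{\xi,q\}$ equals $1-\xi\ge1-q$ on the event $\{\xi\le q\}$, and equals $1-q$ elsewhere. Consequently,

$$1-\mathbf E\{\min\{\xi,q\}\}\le\mathbf E\{1-\xi\mid\xi\le q\}\le3\beta.$$

By (9), either $T=3/2$ or $T\ge4\beta$. In the first case, the last term of (11) is $1$ and the other two are non-negative. In the second, $\Phi(c_0)\ge1-\frac52\beta+\frac83\beta\ge1$.

Thus (3) has a least solution $c=c(U,V)$, and $c\le c_0$. It is symmetric in $U,V$ and depends only on their profiles, so (3) proves (a). Because $c\le c_0$,

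$$\hat d(U,\pi V)=c+\tfrac14\xi\qquad\text{on the event }\{\xi\ge q\}.\tag{12}$$

From $1=\Phi(c)\le c+\frac14$ we get $c\ge\frac34$, and hence $\hat d\ge0$. Then (12) and (a) give $1\ge\frac23c$. Therefore

$$\tfrac34\le c(U,V)\le\tfrac32.\tag{13}$$

It follows that $\hat d$ is symmetric and invariant, takes values in $[0,7/4]$, and vanishes exactly when $U=V$.

*Step 4: the level varies slowly.* We claim that, for distinct $X,Y,Z$,

$$c(X,Y)\le c(X,Z)+\tfrac14d(Z,Y)+\tfrac12G(Z,Y).\tag{14}$$

Put $\Delta=c(X,Y)-c(X,Z)-\frac14d(Z,Y)$. We may assume that $\Delta>0$. Applying (8) to $d$ and to $G$ gives, for every $\pi$,

$$c(X,Y)+\tfrac14d(X,\pi Y)\ge c(X,Z)+\tfrac14d(X,\pi Z)+\Delta\ge\hat d(X,\pi Z)+\Delta,$$

$$G(X,\pi Y)\ge G(X,\pi Z)-G(Z,Y)\ge\hat d(X,\pi Z)-G(Z,Y).$$

The difference $\hat d(X,\pi Y)-\hat d(X,\pi Z)$ is therefore always at least $-G(Z,Y)$. By (12), it is at least $\Delta$ with probability at least $2/3$. By (a), its mean is zero. Hence $0\ge\frac23\Delta-\frac13G(Z,Y)$, which is (14).

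*Step 5: the triangle inequality.* It suffices to consider distinct $X,Y,Z$. We separate cases according to the term that attains the minimum in (4) for the pairs $(X,Z)$ and $(Z,Y)$.

- Case 1: the first term for both pairs. Then
$$\hat d(X,Y)\le G(X,Y)\le G(X,Z)+G(Z,Y)=\hat d(X,Z)+\hat d(Z,Y).$$

- Case 2: the second term for both pairs. By (13), $c(X,Y)\le c(X,Z)+c(Z,Y)$. Adding one quarter of the triangle inequality for $d$ gives the claim.

- Case 3: different terms. By symmetry, assume the second term for $(X,Z)$ and the first for $(Z,Y)$. By (14) and $d\le G$,
$$\begin{aligned}\hat d(X,Y)&\le c(X,Y)+\tfrac14d(X,Y)\\&\le c(X,Z)+\tfrac14d(X,Z)+\tfrac12d(Z,Y)+\tfrac12G(Z,Y)\\&\le\hat d(X,Z)+\hat d(Z,Y).\end{aligned}$$

*Step 6: parts (b), (c) and (d).* For fixed profiles, $\hat d=F(d)$, where $F(x)=\min\{x+\gamma(x),\,c+x/4\}$. This function is strictly increasing, which proves (b).

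The function $F$ is also concave, with $F(0)\ge0$. Put $e=\mathbf E\{\xi\}\in(0,1]$. Jensen's inequality gives $F(e)\ge\mathbf E\{F(\xi)\}=1$. Using concavity for $x\le e$ and monotonicity for $x\ge e$, we obtain

$$F(x)\ge\min\{1,x/e\}\ge x\qquad(0\le x\le1).$$

These are the lower bounds in (d) and (c). The upper bound in (c) follows from $\hat d\le G$, (10) and (9). Finally, $e\le7q$ by Lemma 2, so

$$\hat d\le G\le d+8d+3\,\frac dq\le9\,\frac de+21\,\frac de=30\,Ad.\qquad∎$$

**Proof (Theorem 2)** Put $L=\log N$. For $1\le b\le N$, let $\lambda=(b-1)/(N-1)\in[0,1]$. The function $x\mapsto\log(1-\lambda+\lambda\exp x)$ is convex. It equals $0$ at $x=0$ and $\log b$ at $x=L$. Comparing it with its chord at $x=\log a$ gives, for $1\le a\le N$,

$$\log\left(1+\frac{(a-1)(b-1)}{N-1}\right)\le\frac{\log a\,\log b}L.$$

Substitution in the first bound of (1) yields

$$J(U,V)\le\sum_{i,j}\frac{a_ib_j}{N^2}\cdot\frac{(L-\log a_i)(L-\log b_j)}L=\frac{H(U)H(V)}L.$$

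For the lower bound, recall that under the permutation model $n_{ij}$ is hypergeometric with mean $\mu_{ij}=a_ib_j/N$. Its variance $v_{ij}$ and third central moment are (Johnson et al., 2005)

$$v_{ij}=\mu_{ij}\frac{(N-a_i)(N-b_j)}{N(N-1)},\qquad\mathbf E\{(n_{ij}-\mu_{ij})^3\}=v_{ij}\frac{(N-2a_i)(N-2b_j)}{N(N-2)}.$$

The third moment is at most $v_{ij}$, since $1\le a_i,b_j\le N-1$.

The fourth derivative of $y\log y$ is positive for $y>0$. Taylor's theorem at $1$, with continuity at $0$, gives

$$y\log y\ge(y-1)+\tfrac12(y-1)^2-\tfrac16(y-1)^3\qquad(y\ge0).$$

Take $y=n_{ij}/\mu_{ij}$, multiply by $\mu_{ij}/N$, take expectations and sum:

$$J(U,V)\ge\frac1N\sum_{i,j}\frac{v_{ij}}{2\mu_{ij}}\Big(1-\frac1{3\mu_{ij}}\Big)\ge\Big(1-\frac1{3\mu}\Big)\frac{(R-1)(C-1)}{2(N-1)}.$$

The last step uses $\sum_i(N-a_i)=N(R-1)$ and $\sum_j(N-b_j)=N(C-1)$. ∎

**Proof (Theorem 3)** We first check (2). It is immediate if $R=1$ or $C=1$, because $\beta\le1$. Otherwise $\beta(U,V)=J(U,V)/\max\{H(U),H(V)\}$.

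Theorem 2 gives $\beta(U,V)\le\min\{H(U),H(V)\}/\log N$. This proves (2) if the second term attains the minimum in (5) for $U$ or for $V$. In the remaining case, (1) gives

$$\beta(U,V)\le\frac{(R-1)^2+(C-1)^2}{2(N-1)\max\{H(U),H(V)\}}\le\tau(U)+\tau(V).$$

All the assertions up to and including (6) now follow from Theorem 1.

For the converse, let $U$ and $V$ each have $K$ equal clusters. Then $\mu=N/K^2\ge1$. If $f$ has an exact baseline, Theorem 2 gives

$$\mathbf E\{f(U,\pi V)-d_{max}(U,\pi V)\}=\frac{J(U,V)}{\log K}\ge\frac{(K-1)^2}{3(N-1)\log K}.$$

Some $\pi$ gives a difference at least as large as this mean. The right side of (6) is $8(K-1)^2/((N-1)\log K)$, which is $24$ times the last expression. ∎

**Proof (Theorem 4)** Suppose the conclusion fails. Then for each $K$ there is a finite $A(K)$ such that, for all $N$,

$$|f_N-d_{max}|\le A(K)/N\tag{15}$$

on pairs of clusterings with at most $K$ clusters and entropy at least $\log2$.

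Fix an integer $k\ge5$. Take five independent random variables, each with positive rational probabilities:

- $F$ is a fair bit, and $B$ is a pair of independent fair bits;
- $P$ takes $k$ values, with $H(P)\le\log2$;
- $T$ takes two values, with entropy $h>0$;
- $Q$ takes four values, with $H(Q)\le h$.

Such variables exist with $h$ arbitrarily small. For sufficiently divisible $N$, they can be realized as functions of a uniformly chosen item. Consider the clusterings induced by

$$X=(F,P,T),\qquad Y=(B,Q),\qquad Z=(B,T).$$

They have $4k$, $16$ and $8$ clusters, so their profiles differ. Their entropies lie between $\log2$ and $H_0:=H(Z)=\log4+h\le\log8$. Moreover,

$$I(X,Y)=0,\qquad I(X,Z)=h,\qquad d_{max}(Z,Y)=h/H_0.$$

Let $W$ be $Y$ or $Z$, and let $w_{XW}$ be the coefficient for the profiles of $X$ and $W$. For sufficiently divisible $N$, these profiles admit a pair with mutual information $0$, obtained by making all components independent. They also admit a pair with mutual information $\log2$, obtained by identifying $F$ with the first bit of $B$ and keeping the other components independent. In both pairs, the two occurrences of $T$ are independent copies when $W=Z$. Applying (15) to the two pairs and subtracting gives

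$$\left|w_{XW}-\frac1{\max\{H(X),H(W)\}}\right|\le\frac{2A(4k)}{N\log2}.\tag{16}$$

Now let $N\to\infty$ through sufficiently divisible integers, with the five distributions fixed. Then $\mu\to\infty$ in Theorem 2. Its lower bound, together with (16), gives

$$\liminf N\,[f_N(X,Y)-1]\ge\frac{15(4k-1)}{2H_0}.$$

By (1) and (16),

$$\limsup N\Big[f_N(X,Z)-1+\frac h{H_0}\Big]\le\frac{7(4k-1)}{H_0}+\frac{2hA(4k)}{\log2}.$$

By (15), $N[f_N(Z,Y)-h/H_0]\le A(16)$. The triangle inequality $f_N(X,Y)\le f_N(X,Z)+f_N(Z,Y)$ therefore implies

$$\frac{4k-1}{2\log8}\le\frac{4k-1}{2H_0}\le\frac{2hA(4k)}{\log2}+A(16).$$

Letting $h\to0$ and then $k\to\infty$ gives a contradiction. ∎

**Proof (Theorem 5)** Symmetry and positive definiteness follow from (7) and the remarks at the start of this appendix. For fixed profiles, the integrand is non-decreasing in $D(U,V)$. It is strictly increasing on the event $D(U,\pi V)>0$, which has positive probability. This proves the monotonicity claim.

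*Range.* The integrand is at most $2$. With $M=M(V)$, it equals $1$ on the event $\pi V=V$, which has probability $1/M$. Since $\eta\le1/M$, we have $\tilde D\le2$.

*Baseline.* Fix a non-degenerate pair, and let $\xi,\xi'$ be independent copies of $D(U,\pi V)$. With $0/0=0$, exchangeability gives

$$\mathbf E\left\{\frac{2\xi}{\xi+\xi'}\right\}=\mathbf P\{\xi+\xi'>0\}.$$

This equals $1$ if the profiles differ. If they agree, it equals $1-1/M^2$, and the term $\eta$ contributes a further $(1-1/M)/(M(M-1))=1/M^2$.

*Triangle inequality.* Let $X,Y,Z$ be distinct, and put $p=D(X,Z)$ and $r=D(Z,Y)$. Define

$$\kappa_\pi(U,V)=\frac{D(U,V)}{D(U,V)+D(U,\pi V)},\qquad s_\pi=\kappa_\pi(X,Z)+\kappa_\pi(Z,Y)-\kappa_\pi(X,Y).$$

By (8) and Lemma 1, $s_\pi\ge0$ for every $\pi$. It suffices to show that $2\,\mathbf E\{s_\pi\}\ge\eta(X,Y)$. We may thus assume that $X$ and $Y$ share a profile, with $M=M(X)$.

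- If $\pi X=X$, invariance gives $D(X,\pi W)=D(X,W)$ for all $W$, so $\kappa_\pi(X,Y)=\kappa_\pi(X,Z)=\frac12$. Also $D(Z,\pi Y)\le p+D(X,Y)\le2p+r$. Hence $s_\pi\ge r/(2p+2r)$.
- If $\pi Y=Y$, then $\kappa_\pi(X,Y)=\kappa_\pi(Z,Y)=\frac12$. Also $D(X,\pi Z)\le D(X,Y)+r\le p+2r$. Hence $s_\pi\ge p/(2p+2r)$.
- If both hold, then $s_\pi=\frac12$, which is the sum of these two lower bounds.

Each of the events $\pi X=X$ and $\pi Y=Y$ has probability $1/M$. Therefore $2\,\mathbf E\{s_\pi\}\ge1/M\ge\eta(X,Y)$.

*Comparison with the NVI.* Let $D=\mathrm{VI}$ and $U\ne V$. Put $u=d_{joint}(U,V)>0$ and $u'=d_{joint}(U,\pi V)$. Then $\mathrm{VI}(U,V)=[H(U)+H(V)]\,u/(2-u)$, and the same formula with $u'$ gives $\mathrm{VI}(U,\pi V)$. The integrand in (7), minus $u$, is therefore

$$\frac{u(2-u')}{u+u'-uu'}-u=\frac{u(2-u)(1-u')}{u+u'-uu'}.$$

The denominator is at least $u$, so this expression lies between $0$ and $2(1-u')$. Its mean lies between $0$ and $2\beta_{joint}$.

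If the profiles agree, then $\beta_{joint}\ge\mathbf P\{\pi V=U\}=1/M$ and $M\ge3$, so $\eta\le\beta_{joint}/2$. Finally, $H(U,\pi V)\ge\max\{H(U),H(V)\}$ implies $\beta_{joint}\le J(U,V)/\max\{H(U),H(V)\}$, and (1) gives the last bound. ∎
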